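# Localized rotations of a McKean–Vlasov drift cannot be consistently estimated from moments in dimensions two and three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary McKean–Vlasov equation in $\mathbb R^d$ with smooth monotone coefficients of polynomial growth, observed on $[0,T]$. We add to its drift a term $\theta v$, where $v$ is a smooth compactly supported field which preserves the invariant density. The path gives $\theta$ at rate $\sqrt T$. A moment method uses at most the time averages of all functions along the path and its two endpoints. For $d=2,3$, we prove that the Fisher information of these data is bounded in $T$, and we compute its limit. We then show that the experiment converges to the observation of one Gaussian field with unknown covariance, and that the laws for any two values of $\theta$ are contiguous. With $n$ paths, every moment estimator has risk at least $c/n$, whatever $T$. The conclusions fail for $d\ge4$, and they can fail if $v$ is not compactly supported.

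**Mathematics Subject Classification.** 62M05, 62B15, 60J60, 60J55.

**Keywords and phrases:** McKean–Vlasov equation, moment method, occupation measure, limit experiment, contiguity, lower bound.

## 1. Introduction

McKean–Vlasov equations describe one particle of a large mean-field system. We consider the equation

$$dX_t=-[b(X_t)+\phi\star\mu_t(X_t)]\,dt+dW_t\tag{1.1}$$

in $\mathbb R^d$, where $\mu_t$ is the law of $X_t$. We work in the stationary regime $\mu_t=\rho(x)dx$.

For $d=1$, Pavliotis and Zanoni [2] estimate polynomial coefficients by a moment method. Comte, Genon-Catalot and Larédo [1] develop a nonparametric version based on four paths, and study it for the loss

$$\|(\hat b-b,\hat\phi-\phi)\|_V^2=\int|\hat b-b+(\hat\phi-\phi)\star\rho|^2\rho .\tag{1.2}$$

Their estimators and their selection rule are functions of the occupation measures of the paths. In Section 6.3 of [1], they propose an extension to general vector fields $b,\phi$ on $\mathbb R^d$. We ask whether any procedure based on occupation measures can achieve it.

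With the whole path, drift estimation in several dimensions is well understood (see *e.g.* [3, 4]). It is also well known that $\rho$ does not determine the rotational part of a drift [5]. This does not answer our question, because an occupation measure contains more than an estimate of $\rho$. Its asymptotic variance and its large deviations do depend on the rotational part [6, 7], and infinitely many test functions are available to measure this effect. Section 4 gives an example where they yield a consistent test.

What an occupation measure reveals about a Brownian path has been studied at a fixed horizon in [8, 9], and for loop soups in [10, 11]. These works do not address inference as $T\to\infty$.

Our aim is to describe completely what moments retain of a smooth, compactly supported rotation when $d=2,3$. Their Fisher information, without any normalization, converges to a finite limit, and their likelihood ratio is asymptotically that of the Gaussian field in the central limit theorem. In particular, no consistent moment test exists, however strong the rotation is.

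The proof uses two classical operations which preserve the occupation measure. One is the reversal of a loop. The other is the exchange of two pieces of path with the same endpoints, which is the block switch of Diaconis and Freedman [12] and is close to the rewiring of [10]. Our contribution is to use them to compute the conditional expectation of the score up to $o(1)$.

Section 2 contains the assumptions. Section 3 states the results and the steps of their proof. Section 4 examines the role of the dimension and of the support. Section 5 gives concluding remarks, and the proofs are in Section 6.

## 2. Assumptions and preliminaries

We write $\lesssim$ for an inequality up to a constant, $\|\cdot\|_k$ for the norm in $\mathbb L^k$, $\|\cdot\|_\rho$ for the norm in $\mathbb L^2(\rho)$, and $f_c=f-\int f\rho$. We assume:

- **[H1]** For all $x,y$, $(b(x)-b(y))\cdot(x-y)\ge K|x-y|^2$ and $(\phi(x)-\phi(y))\cdot(x-y)\ge\lambda|x-y|^2$, with $K+\lambda>0$.
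- **[H2]** The functions $b,\phi$ are $C^\infty$. They and their derivatives have polynomial growth.
- **[H3]** Equation (1.1) has a stationary solution whose marginal $\rho$ has moments of all orders.

By ellipticity, $\rho$ is smooth and positive. A *localized rotation* is a nonzero field

$$v\in C_c^\infty(\mathbb R^d,\mathbb R^d)\quad\text{with}\quad\operatorname{div}(\rho v)=0 .$$

An example is $v=\rho^{-1}\mathsf J\nabla\chi$, where $\chi\in C_c^\infty$ and $\mathsf J$ generates the rotations of a coordinate plane. For $\theta\in\mathbb R$, set

$$b_\theta=b-\theta v,\qquad F_\theta=b_\theta+\phi\star\rho,\qquad\mathcal L_\theta=\tfrac12\Delta-F_\theta\cdot\nabla .$$

Since $x\cdot F_\theta(x)\ge c|x|^2-C$, the diffusion with generator $\mathcal L_\theta$ does not explode. The density $\rho$ solves its stationary Fokker–Planck equation and is therefore invariant. Its stationary law $\mathbb P_\theta$, which we index by $t\in\mathbb R$, thus solves (1.1) with coefficients $(b_\theta,\phi)$. For small $\theta$, these coefficients still satisfy [H1]–[H3].

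Throughout, constants do not depend on $T$ and are uniform for $\theta$ in bounded sets. We often omit the index $\theta$. Let $p_t$ be the transition density and $\gamma_t(x)=t^{-d/2}e^{-c|x|^2/t}$.

**Proposition 2.1.** *Under* [H1]–[H3], *the process is strongly mixing at an exponential rate, and:*

1. $|p_t(x,y)/\rho(y)-1|\le\exp\{C(1+|x|+|y|)^C-ct\}$ *for* $t\ge1$;
2. $p_t(x,y)\lesssim\gamma_t(x-y)$ *for* $t\le2$ *and* $x,y$ *in a fixed ball;*
3. *the event* $\Omega_T=\{\sup_{0\le t\le T}|X_t|\le\log T\}$ *satisfies* $\mathbb P(\Omega_T^c)\lesssim T^{-10}$.

The reversed process is a stationary diffusion with drift $-F^*$, where $F^*=-F-\nabla\log\rho$ (see [13]). Its transition density is $\rho(y)p_t(y,x)/\rho(x)$, so it also satisfies Proposition 2.1. We write $d\check W$ for Itô integrals with respect to its Brownian motion.

By Girsanov's theorem, the score of the path is

$$S_T=\int_0^Tv(X_t)\cdot dW_t=-\int_0^Tv(X_t)\cdot d\check W_t .\tag{2.1}$$

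For the second equality, write both integrals in Stratonovich form: their sum is $-\int_0^T\rho^{-1}\operatorname{div}(\rho v)(X_t)dt=0$. The Fisher information of the path is $T\|v\|_\rho^2$.

For $f,f'\in C_c^\infty$ (the prime is not a derivative), define

$$G_T(f)=\frac1{\sqrt T}\int_0^Tf_c(X_t)dt,\qquad\Sigma_\theta(f,f')=\int_{\mathbb R}\mathbb E_\theta[f_c(X_0)f'_c(X_t)]dt .$$

**Proposition 2.2.** *Assume* [H1]–[H3]. *The processes* $(T^{-1/2}\int_0^{sT}f_c(X_t)dt)_{0\le s\le1}$ *converge jointly to Brownian motions with covariance* $\Sigma_\theta$. *Their* $1/4$*-Hölder norms are bounded in each* $\mathbb L^k$ *by* $C_k\|f\|_\infty$. *The form* $\Sigma_\theta$ *is positive definite and* $C^1$ *in* $\theta$, *and*

$$\mathbb E_\theta[S_TG_T(f)G_T(f')]\to\partial_\theta\Sigma_\theta(f,f').\tag{2.2}$$

## 3. Information and limit experiment of the moment method

### 3.1. Notations

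Let

$$\mathcal M_T=\sigma\Big(X_0,\ X_T,\ \int_0^Tf(X_t)dt:\ f\text{ bounded Borel}\Big),$$

and define $\mathcal M_I$ in the same way for an interval $I$. A *moment estimator* or *moment test* based on $n$ independent paths is one that is $\mathcal M_T^{\otimes n}$-measurable. This allows any basis, any data-driven dimension, and the double integrals over two paths used in [1].

Let $\mathbb P_\theta^T$ be the restriction of $\mathbb P_\theta$ to $\mathcal M_T$. Its score and Fisher information are

$$\xi_T=\mathbb E_\theta[S_T\mid\mathcal M_T],\qquad\mathcal I_T(\theta)=\mathbb E_\theta\xi_T^2 .$$

Fix a linearly independent sequence $(f_i)$ in $C_c^\infty$ whose span is dense in $C_c^\infty$ for the uniform norm. Set $\mathbf G_T^m=(G_T(f_i))_{i\le m}$ and $\boldsymbol\Sigma_{\theta,m}=(\Sigma_\theta(f_i,f_j))_{i,j\le m}$. Let $\mathbb Q_\theta$ be the Gaussian law on $\mathbb R^{\mathbb N}$ with marginals $\mathbb Q_\theta^m=\mathcal N(0,\boldsymbol\Sigma_{\theta,m})$. The Fisher information of $\mathbb Q_\theta^m$ is

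$$\mathcal I^{(m)}(\theta)=\tfrac12\operatorname{Tr}\big[(\boldsymbol\Sigma_{\theta,m}^{-1}\partial_\theta\boldsymbol\Sigma_{\theta,m})^2\big].$$

It increases with $m$ to a limit $\mathcal I_\infty(\theta)\le+\infty$.

### 3.2. Main results

In this section we assume [H1]–[H3], that $v$ is a localized rotation, and that $d\in\{2,3\}$.

**Theorem 3.1.** *The information* $\mathcal I_T(\theta)$ *is bounded uniformly in* $T>0$ *and locally uniformly in* $\theta$. *For every* $\theta$,

$$\lim_{T\to\infty}\mathcal I_T(\theta)=\mathcal I_\infty(\theta)<+\infty .$$

A bound on the information only controls nearby parameters. The next result covers all pairs.

**Theorem 3.2.** *The laws* $\mathbb Q_\theta$ *are mutually equivalent. For all* $\theta_0,\theta_1\in\mathbb R$ *and* $\alpha>0$,

$$\lim_{m\to\infty}\limsup_{T\to\infty}\mathbb P_{\theta_0}\left(\left|\frac{d\mathbb P^T_{\theta_1}}{d\mathbb P^T_{\theta_0}}-\frac{d\mathbb Q^m_{\theta_1}}{d\mathbb Q^m_{\theta_0}}(\mathbf G_T^m)\right|>\alpha\right)=0 .\tag{3.1}$$

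*Consequently, the experiments* $(\mathbb P_\theta^T)_{\theta\in\mathbb R}$ *converge weakly to* $(\mathbb Q_\theta)_{\theta\in\mathbb R}$, *the laws* $\mathbb P_{\theta_0}^T$ *and* $\mathbb P_{\theta_1}^T$ *are mutually contiguous, and*

$$\|\mathbb P_{\theta_0}^T-\mathbb P_{\theta_1}^T\|_{TV}\to\|\mathbb Q_{\theta_0}-\mathbb Q_{\theta_1}\|_{TV}<1 .$$

**Corollary 3.3.** *For a fixed number* $n$ *of paths, no moment test between two values of* $\theta$ *is consistent as* $T\to\infty$. *For each* $\theta_\star>0$ *there is* $c>0$ *such that, for all* $n,T$ *and every moment estimator,*

$$\sup_{|\theta|\le\theta_\star}\mathbb E_\theta\|(\hat b-b_\theta,\hat\phi-\phi)\|_V^2\ge\frac cn .$$

*An estimator using the paths attains* $C/(nT)$ *on the same family.*

The lower bound holds even though $b$, $\phi$, $\rho$ and $v$ are known.

To illustrate Theorem 3.2, suppose that $F_0$ is a gradient. Then $\mathcal L_{-\theta}$ is the adjoint of $\mathcal L_\theta$ in $\mathbb L^2(\rho)$, so $\mathbb Q_\theta=\mathbb Q_{-\theta}$. Even with the endpoints, a moment test of the sense of rotation is asymptotically no better than a coin toss.

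The limit experiment is nevertheless not trivial in this case. Take $g\in C_c^\infty$ with $v\cdot\nabla g\not\equiv0$, and let $f=\mathcal L_\theta g$. Since $\int g\,(v\cdot\nabla g)\rho=0$,

$$\Sigma_\theta(f,f)=\|\nabla g\|_\rho^2,\qquad\Sigma_0(f,f)=\|\nabla g\|_\rho^2+\theta^2\Sigma_0(v\cdot\nabla g,v\cdot\nabla g).$$

This is the variance reduction of [6, 7]. It shows that $\mathcal I_\infty$ is not identically zero.

### 3.3. Principle of the proof

For a functional $U$ of the path, $U_t$ denotes $U$ applied to the path shifted by $t$. Given a ball $\mathcal B$ and $\tau\in(0,2]$, let $\mathcal D_\tau$ be the space of functionals $U\in\mathbb L^{5/2}$ of $X_{[-\tau,\tau]}$ which vanish unless $X_0\in\mathcal B$ and satisfy

$$\mathbb E[U\mid X_s,\ s\le0]=\mathbb E[U\mid X_s,\ s\ge0]=0 .$$

Reversing small loops replaces the score by functionals of this type.

**Proposition 3.4.** *There are a ball* $\mathcal B$, *variables* $U^k\in\mathcal D_{2^{-k}}$, *a functional* $B^+$ *of* $X_{[0,2]}$ *and a functional* $B^-$ *of* $X_{[-2,0]}$ *such that* $\mathbb E[B^\pm\mid X_0]=0$, $\sup_k\|U^k\|_{5/2}+\|B^\pm\|_2\lesssim1$, *and, for* $T\ge6$,

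$$\xi_T=\mathbb E\Big[\sum_{k\ge1}\int_1^{T-1}U_t^k\,dt+B_0^++B_T^-\ \Big|\ \mathcal M_T\Big].\tag{3.2}$$

Exchanging pieces of path shows that $\mathcal M_T$ retains very little of such functionals.

**Proposition 3.5.** *Fix any ball* $\mathcal B$. *For* $U\in\mathcal D_\tau$ *and any interval* $I\subset[\tau,T-\tau]$,

$$\Big\|\mathbb E\Big[\int_IU_t\,dt\ \Big|\ \mathcal M_T\Big]\Big\|_2\lesssim\tau^{1/4}\|U\|_{5/2}.$$

Since $\sum_k2^{-k/4}<\infty$ and $\mathcal I_T\le T\|v\|_\rho^2$, these two propositions give, for every localized rotation,

$$\sup_T\|\xi_T\|_2\lesssim1 .\tag{3.3}$$

The last step identifies what is retained. A *centered quadratic form* is a function $Q(u)=\sum_{i,j\le m}Q_{ij}(u_iu_j-\Sigma_\theta(f_i,f_j))$.

**Proposition 3.6.** *For every* $\theta$ *and* $\alpha>0$, *there are* $m$ *and a centered quadratic form* $Q$ *such that* $\limsup_T\|\xi_T-Q(\mathbf G_T^m)\|_2\le\alpha$.

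## 4. Role of the dimension and of the support

If two drifts differ by a gradient, Itô's formula makes their likelihood ratio $\mathcal M_T$-measurable. Moments therefore lose nothing in gradient models, and in particular when $d=1$. They also lose nothing in high dimension, as a direct consequence of [14].

**Proposition 4.1.** *If* $d\ge4$, *the path* $X_{[0,T]}$ *is almost surely equal to an* $\mathcal M_T$*-measurable variable. Hence* $\mathcal I_T(\theta)=T\|v\|_\rho^2$.

The condition on the support of $v$ cannot simply be dropped. The next example is a linear model with a transverse interaction.

**Proposition 4.2.** *Let* $d=2$, $b(x)=x/2$ *and* $\phi_\theta(x)=x/2-\theta\mathsf Jx$. *The law* $\mathcal N(0,\mathrm{Id}/2)$ *is invariant for every* $\theta$. *If* $|\theta_0|\ne|\theta_1|$, *then* $\|\mathbb P^T_{\theta_0}-\mathbb P^T_{\theta_1}\|_{TV}\to1$.

## 5. Concluding remarks

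In dimensions two and three, no choice of basis, weights or penalty makes the moment method of [1] consistent over a class of vector fields containing one of our families. Statistics which depend on the order of time are necessary. The stochastic integrals mentioned as an alternative in Section 6.1 of [1] are of this kind, although for $d=1$ they reduce to moments and endpoints.

We have not obtained a rate of convergence in Theorem 3.2, nor the exact decay of $v$ which separates it from Proposition 4.2. Averages of discrete observations are not $\mathcal M_T$-measurable and would need a separate study.

## 6. Proofs

### 6.1. Proof of Proposition 2.1

We use the parabolic Harnack inequality [15]. Suppose that $u\ge0$ solves $\partial_tu=\frac12\Delta u+\operatorname{div}(Fu)$ on $(t-r^2,t+r^2]\times B(y,2r)$, and that $r\sup_{B(y,2r)}|F|\le1$. Then $u(t,y)\le C_d\,u(t+r^2,y')$ for $|y'-y|\le r$. In particular,

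$$p_t(x,y)\lesssim r^{-d}\,\mathbb P_x(|X_{t+r^2}-y|\le r).$$

Take $r=c\sqrt t$. The Gaussian bound for leaving a ball on which the drift is bounded gives item 2. Take instead $r=c(1+|y|)^{-C}$. This gives $\sup_xp_1(x,y)\lesssim(1+|y|)^{Cd}$. The Harnack inequality applied to $\rho$ along the segment $[0,y]$ gives $\rho(y)\ge\exp\{-C(1+|y|)^C\}$.

The function $\mathcal V(x)=\exp(11\sqrt{1+|x|^2})$ satisfies $\mathcal L\mathcal V\le C-\mathcal V$. Thus $\int\mathcal V\rho<\infty$, and stopping gives $T^{11}\mathbb P(\Omega_T^c)\le\int\mathcal V\rho+CT$. This is item 3.

For $x$ in a given ball, half of the mass of $p_1(x,\cdot)$ lies in a fixed ball. A Harnack chain then bounds $p_2(x,\cdot)$ from below on the unit ball. Harris's theorem, whose constants depend only on those of the Lyapunov and minorization conditions [16], yields

$$\int|p_t(x,z)-\rho(z)|dz\lesssim\mathcal V(x)e^{-ct}.$$

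This gives the mixing. Item 1 follows from $p_t(x,y)-\rho(y)=\int(p_{t-1}(x,z)-\rho(z))p_1(z,y)dz$. □

### 6.2. Proof of Proposition 2.2

Exponential mixing gives the functional central limit theorem and the bounds $\|\int_0^tf_c(X_s)ds\|_k\le C_k\|f\|_\infty\sqrt t$ (see [17]). Kolmogorov's criterion then gives the Hölder bound.

The function $g(x)=\int_0^\infty\mathbb E_xf_c(X_t)dt$ is smooth, belongs to $\mathbb L^2(\rho)$ and solves $\mathcal Lg=-f_c$. By Itô's formula, $\Sigma(f,f)=\|\nabla g\|_\rho^2$. This vanishes only if $f$ is constant, that is, $f=0$.

Finally, for $t>0$,

$$\partial_\theta\mathbb E_\theta[f_c(X_0)f'_c(X_t)]=\mathbb E_\theta[f_c(X_0)S_tf'_c(X_t)].$$

Split $S_t$ at time $t/2$. The covariance inequality for mixing processes bounds the right side by $Ce^{-ct}$. We may therefore differentiate under the integral, both in $\Sigma_\theta$ and in

$$\mathbb E_\theta[G_T(f)G_T(f')]=\int(1-|t|/T)_+\,\mathbb E_\theta[f_c(X_0)f'_c(X_t)]dt .$$

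Dominated convergence gives (2.2). □

### 6.3. Useful tools

From here to Section 6.9, $d\in\{2,3\}$.

**A seminorm.** The event $\Omega_T$ belongs to $\mathcal M_T$. Set

$$N_T(Z)=\|\mathbf 1_{\Omega_T}\mathbb E[Z\mid\mathcal M_T]\|_2 .$$

By Hölder's inequality and Proposition 2.1,

$$\|\mathbb E[Z\mid\mathcal M_T]\|_2\le N_T(Z)+CT^{-1}\|Z\|_{5/2}.\tag{6.1}$$

Let $\mathcal A$ be the linear span of the variables

$$g(X_0)\,g'(X_T)\exp\int_0^Tf(X_t)dt,\qquad g,g',f\text{ bounded Borel}.\tag{6.2}$$

It is an algebra generating $\mathcal M_T$, so it is dense in $\mathbb L^k(\mathcal M_T)$ for $k<\infty$.

We also use the following consequence of the Markov property. If $Z$ depends only on $X_I$, for an interval $I\subset[0,T]$, then

$$\mathbb E[Z\mid\mathcal M_I\vee\sigma(X_t,\ t\notin I)]=\mathbb E[Z\mid\mathcal M_I],\tag{6.3}$$

and the σ-field on the left contains $\mathcal M_T$.

**Four windows.** Let $L=\beta T$ with $\beta>0$ fixed. Choose times $L/2\le T_1<T_2<T_3<T_4\le T-2L$ with

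$$T_{i+1}-T_i\ge10L,\qquad T_2-T_1=T_4-T_3 .$$

Let $I_i$ and $\tilde I_i$ be the intervals centered at $T_i$ of lengths $L$ and $4L$, intersected with $[0,T]$. The involution

$$\pi(t_1,t_2,t_3,t_4)=(t_1,\ t_1+t_4-t_3,\ t_1+t_4-t_2,\ t_4)$$

preserves Lebesgue measure. For $\mathbf t\in\prod I_i$, the $i$-th coordinate of $\pi\mathbf t$ is within $3L/2$ of $T_i$.

Write $\tilde{\mathbb E}$ for the expectation under which the four pieces $X_{\tilde I_i}$ are independent, each with its stationary law. Their true joint law has a density which is a product of three ratios $p_t(x,y)/\rho(y)$ with $t\ge6L$. By Proposition 2.1, for $T$ large and any functional $Z$ of the four pieces,

$$\mathbb E[\mathbf 1_{\Omega_T}Z^2]\le8\,\tilde{\mathbb E}Z^2 .\tag{6.4}$$

**Approximate intersections.** Fix a ball $\mathcal B$ and let $\mathcal B'$ be its 1-neighbourhood. Let $\zeta_\varepsilon$ be a standard smooth even mollifier supported in $B(0,\varepsilon)$, with $\varepsilon\le1$. Set

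$$\delta_\varepsilon(x,y)=\mathbf 1_{\mathcal B}(x)\frac{\zeta_\varepsilon(x-y)}{\rho(y)},\qquad e(t,t')=\frac{\delta_\varepsilon(X_t,X_{t'})}{\rho(\mathcal B)} .$$

For a bounded functional $\mathsf a$, define $C_h^{\mathsf a}$ on $\mathcal B'\times\mathcal B'$ by

$$C_h^{\mathsf a}(x,y)\,dx\,dy=\mathbb E[\mathsf a_0\mathsf a_h;\ X_0\in dx,\ X_h\in dy].$$

Proposition 2.1 gives

$$\|C_h^{\mathsf a}\|_2\lesssim|h|^{-d/4}\quad(|h|\le2),\qquad\|C_h^1-\rho\otimes\rho\|_2\lesssim\varpi(h):=|h|^{-d/4}e^{-c|h|}.\tag{6.5}$$

These bounds are integrable because $d<4$.

Suppose that $\mathsf a$ vanishes unless $X_0\in\mathcal B$, and let $y(t,t')=\mathsf a_t\mathsf b_{t'}\delta_\varepsilon(X_t,X_{t'})$, with $t$ and $t'$ in different windows. Then

$$\tilde{\mathbb E}[y(t,t')\,y(t+h,t'+h')]=\Big\langle\zeta_\varepsilon^{\otimes2}\star C_h^{\mathsf a},\ \frac{C_{h'}^{\mathsf b}}{\rho\otimes\rho}\Big\rangle .\tag{6.6}$$

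We have $\tilde{\mathbb E}e(t,t')=1$. By (6.5) and (6.6), uniformly in $\varepsilon$,

$$|\tilde{\mathbb E}[e(t,t')e(t+h,t'+h')]-1|\lesssim\varpi(h)+\varpi(h')+\varpi(h)\varpi(h').\tag{6.7}$$

Hence, for $|w|\le1$ supported in $\prod\tilde I_i$, the variables

$$\Xi=L^{-2}\iint_{I_2\times I_4}e(t_2,t_4)\,dt_2dt_4,\qquad\Xi_w=L^{-4}\int w(\mathbf t)\,e(t_1,t_3)e(t_2,t_4)\,d\mathbf t\tag{6.8}$$

have variance $O(1/L)$ under $\tilde{\mathbb E}$, uniformly in $\varepsilon$.

**Lemma 6.1 (switching).** *Fix* $T$ *with* $L\ge1$, *and* $\mathbf t\in\prod I_i$. *Let* $H$ *be the product of bounded functionals* $H_0,\dots,H_4$ *of the five successive pieces of* $X_{[0,T]}$ *cut at* $\mathbf t$. *Let* $H^\pi$ *be the product of* $H_0,H_3,H_2,H_1,H_4$, *applied in this order to the pieces cut at* $\mathbf t'=\pi\mathbf t$. *Then, as* $\varepsilon\to0$,

$$\mathbb E[H\,e(t_1,t_3)e(t_2,t_4)]-\mathbb E[H^\pi e(t'_1,t'_3)e(t'_2,t'_4)]\to0 .$$

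*Both terms are bounded by* $C\prod\|H_i\|_\infty$.

*Proof.* By the Markov property, the first expectation equals $\rho(\mathcal B)^{-2}$ times

$$\int R_0(z_1)R_1(z_1,z_2)R_2(z_2,z_3)R_3(z_3,z_4)R_4(z_4)\,\delta_\varepsilon(z_1,z_3)\delta_\varepsilon(z_2,z_4)\,d\mathbf z .$$

Here $|R_0|\le\|H_0\|_\infty\rho$, $|R_4|\le\|H_4\|_\infty$, and $|R_i|\le\|H_i\|_\infty p_{t_{i+1}-t_i}$ for $i=1,2,3$. All these functions are bounded when their arguments lie in $\mathcal B'$. Translations are continuous in $\mathbb L^1$, so the integral converges to

$$\iint_{\mathcal B^2}R_0(z)R_1(z,z')R_2(z',z)R_3(z,z')R_4(z')\frac{dz\,dz'}{\rho(z)\rho(z')} .$$

The second expectation has the same form with $R_1$ and $R_3$ exchanged, and the limit is symmetric in them. □

If $\Gamma$ is of the form (6.2), then $\mathbf 1_{\Omega_T}\Gamma$ is such a product, and the switch leaves it unchanged.

### 6.4. Proof of Proposition 3.4

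If $\mathsf K_{s,t}$ is a matrix-valued functional of $X_{[s,t]}$, we define $\iint_{s<t}\mathsf K_{s,t}\,d\check W_s\,dW_t$ by integrating first backward in $s$, then forward in $t$. Two applications of the Burkholder–Davis–Gundy and Minkowski inequalities give

$$\Big\|\iint\mathsf K_{s,t}\,d\check W_s\,dW_t\Big\|_k^2\lesssim\iint\|\mathsf K_{s,t}\|_k^2\,ds\,dt,\qquad k\ge2 .\tag{6.9}$$

**Step 1: rotating loops.** Fix a coordinate plane with generator $\mathsf J$, a ball $D=B(z,r)$, and $a(x)=r^{-2}\mathsf J(x-z)$. Let $q_t^\pm$ be the transition density of Brownian motion with drift $\pm a$, killed on leaving $D$. Let $q_t^0$ be the Dirichlet heat kernel of $D$. With the origin placed at $z$,

$$q_t^\pm(x,y)=q_t^0(e^{\pm t\mathsf J/r^2}x,y),\qquad q_t^-(x,y)=q_t^+(y,x).$$

For bounded $t/r^2$ and $i,j\in\{0,1\}$,

$$|\nabla_1^i\nabla_2^jq_t^\pm(x,y)|\lesssim t^{-(i+j)/2}\gamma_t(x-y).\tag{6.10}$$

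For $q^0$ on the unit ball and $j=0$, this is the classical estimate of [18, Chap. IV, §16]. The other cases follow from symmetry, the semigroup property and scaling.

Set $j_t(x)=(\nabla_1-\nabla_2+2a(x))q_t^+(x,x)$ on $D$, and $j_t=0$ elsewhere. We claim that there are a constant $\ell_0\ge1$ and a bounded function $\psi$, supported in the unit ball, with $\int\psi\ne0$ and

$$\int_{\ell_0r^2}^{2\ell_0r^2}\ell\,j_\ell\,d\ell=r^4\,\mathsf J\nabla\psi_r(\cdot-z),\qquad\psi_r=r^{-d}\psi(\cdot/r).\tag{6.11}$$

By scaling, we may take $z=0$ and $r=1$. If $O$ is orthogonal and $O\mathsf J=\pm\mathsf JO$, then $j_\ell(Ox)=\pm Oj_\ell(x)$. Apply this to the rotations of the plane and to the reflection in $(\mathsf Jx)^\perp$. It shows that $j_\ell(x)$ is parallel to $\mathsf Jx$, with a coefficient invariant under those rotations. Integration in the planar radius, starting from infinity, gives $\psi$. Moreover,

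$$-2\int\psi=\int_{\ell_0}^{2\ell_0}\ell\Big(\int a\cdot j_\ell\Big)d\ell .$$

The first Dirichlet eigenvalue $\lambda_1$ is simple and its eigenfunction $u_1$ is radial. The eigenfunction expansion therefore gives $e^{\lambda_1\ell}\int a\cdot j_\ell\to2\int|a|^2u_1^2>0$ as $\ell\to\infty$. This proves the claim for $\ell_0$ large.

From now on, $r\le r_0:=(4\ell_0)^{-1/2}$, $\ell\in[\ell_0r^2,2\ell_0r^2]$, $0<\varepsilon\le\ell_0r^2$, and $z$ stays in a bounded set. In particular, $\ell\le1/2$.

**Step 2: reversal of a loop.** Consider the killed process with drift $\pm a$, started from Lebesgue measure on $D$ and restricted to survival. Its density with respect to the law of $X_{[s,t]}$ is

$$M_{s,t}^\pm=\frac{\mathbf 1\{X_{[s,t]}\subset D\}}{\rho(X_s)}\,\mathcal E\Big(\int_s^t(F\pm a)\cdot dW\Big)=\frac{\mathbf 1\{X_{[s,t]}\subset D\}}{\rho(X_t)}\,\mathcal E\Big(\int_s^t(F^*\mp a)\cdot d\check W\Big),$$

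where $\mathcal E$ is the stochastic exponential. The second expression holds because time reversal exchanges $q^+$ and $q^-$. Since $|a|\le1/r$ on $D$, all moments of $M_{s,t}^\pm$ are bounded uniformly for $t-s\le2\ell_0r^2$.

Define

$$h_{u,\ell}^\pm=M_{u,u+\ell}^\pm\,q_\varepsilon^\pm(X_{u+\ell},X_u).$$

For $\Gamma$ as in (6.2), the Markov property and the same reversal give

$$\mathbb E[\Gamma(h_{u,\ell}^+-h_{u,\ell}^-)]=\iint_{D^2}[g_1(x)g_2(y)-g_1(y)g_2(x)]\,R(x,y)\,q_\varepsilon^+(y,x)\,dx\,dy .$$

Here $g_1,g_2$ are the conditional expectations of the factors of $\Gamma$ before $u$ and after $u+\ell$, and $R$ is the Feynman–Kac kernel of $f$ for $q_\ell^+$. These functions are bounded, and $q_\varepsilon^+\lesssim\gamma_\varepsilon$. By continuity of translations, the expression tends to zero boundedly as $\varepsilon\to0$. Hence

$$\mathbb E\Big[\Gamma\int_{\ell_0r^2}^{2\ell_0r^2}\int_0^{T-\ell}(h_{u,\ell}^+-h_{u,\ell}^-)\,du\,d\ell\Big]\to0,\qquad\Gamma\in\mathcal A.\tag{6.12}$$

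**Step 3: expansion.** Apply Itô's formula to $t\mapsto M_{u,t}^\pm q_{\ell+\varepsilon-(t-u)}^\pm(X_t,X_u)$. This is a continuous martingale, because $q^\pm$ solves the backward equation and vanishes on $\partial D$. Its integrand at time $t$ is

$$M_{u,t}^\pm\,(\nabla_1+F\pm a)\,q_{\ell+\varepsilon-(t-u)}^\pm(X_t,X_u).$$

For the same reasons, this is a backward martingale in $u$. A second application of Itô's formula gives

$$h_{u,\ell}^\pm=\frac{q_{\ell+\varepsilon}^\pm(X_u,X_u)}{\rho(X_u)}+\int_u^{u+\ell}\frac{(\nabla_1+F\pm a)q_{\ell+\varepsilon}^\pm(X_t,X_t)}{\rho(X_t)}\cdot dW_t+\iint_{u<s<t<u+\ell}M_{s,t}^\pm\,k_{\ell+\varepsilon-t+s}^\pm(X_s,X_t)\,d\check W_s\,dW_t,$$

where

$$k_h^\pm(x,y)=(\nabla_x+F^*(x)\mp a(x))\otimes(\nabla_y+F(y)\pm a(y))\,q_h^\pm(y,x).$$

By (6.10), $|k_h^\pm(x,y)|\lesssim h^{-1}\gamma_h(x-y)$. In $h^+-h^-$, the first terms cancel and the single integrals combine into $\int(j_{\ell+\varepsilon}/\rho)(X_t)\cdot dW_t$.

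Integration in $u$ produces the weight

$$\omega_\ell(s,t)=|\{u\in[0,T-\ell]:\ u<s,\ t<u+\ell\}|\le(\ell-t+s)_+,$$

with equality when $s,t\in[1/2,T-1/2]$. After integration in $\ell$, the coefficient of $M_{s,t}^\pm$ is at most

$$C\int_{\ell_0r^2}^{2\ell_0r^2}\mathbf 1_{\{\ell>t-s\}}\,\gamma_{\ell+\varepsilon-t+s}(X_t-X_s)\,d\ell .$$

If $t-s\le\ell_0r^2/2$, this is $\lesssim r^{2-d}$. Otherwise it is $\lesssim|X_t-X_s|^{-d/3}$, whose $\mathbb L^{11/4}$-norm on $\{X_s,X_t\in D\}$ is $\lesssim r^{-d/3}$ by Proposition 2.1. By Hölder's inequality, the integrand of the double integral is dominated by a variable which does not depend on $\varepsilon$ and has $\mathbb L^{5/2}$-norm $\lesssim1/r$.

We can thus let $\varepsilon\to0$ in $\mathbb L^2$. By (6.11) and (6.12), the field $j=\mathsf J\nabla\psi_r(\cdot-z)$ satisfies

$$\mathbb E\Big[\int_0^T\frac j\rho(X_t)\cdot dW_t\,\Big|\,\mathcal M_T\Big]=\mathbb E\Big[\iint\frac{|[s,t]\cap[1,T-1]|}{t-s}\,\mathsf K_{s,t}\,d\check W_s\,dW_t+B_0^++B_T^-\,\Big|\,\mathcal M_T\Big],\tag{6.13}$$

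with the stationary kernel

$$\mathsf K_{s,t}=-r^{-4}\sum_\pm\pm M_{s,t}^\pm\int_{\ell_0r^2}^{2\ell_0r^2}(\ell-t+s)_+\,k_{\ell-t+s}^\pm(X_s,X_t)\,d\ell .$$

This kernel vanishes for $t-s>1/2$. The terms $B_0^+$ and $B_T^-$ collect the differences of weights on $[0,2]$ and on $[T-2,T]$. The functionals $B^\pm$ do not depend on $T\ge6$, and $B^+$ is a forward Itô integral, so $\mathbb E[B^+\mid X_0]=0$. The *size* of this representation, defined as $\sup_{s,t}\|\mathsf K_{s,t}\|_{5/2}+\|B^+\|_2+\|B^-\|_2$, is $\lesssim r^{-5}$.

**Step 4: superposition.** By the Poincaré lemma with compact supports, $\rho v$ is a finite sum of fields $\mathsf J\nabla\chi$ with $\chi\in C_c^\infty$. We use a reproducing formula of the type introduced by Rychkov [19].

Solving a Vandermonde system gives a linear combination $\Psi$ of $\psi_1,\psi_{1/2},\dots,\psi_{1/32}$ with integral 1 and vanishing moments of orders $1,\dots,5$. Then $\|\Psi_r\star\chi-\chi\|_1\lesssim r^6$. With $r_k=2^{-k}r_0$, we have the telescoping series

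$$\chi=\Psi_{r_0}\star\Psi_{r_0}\star\chi+\sum_{k\ge0}(\Psi_{r_{k+1}}+\Psi_{r_k})\star\big[(\Psi_{r_{k+1}}-\Psi_{r_k})\star\chi\big].$$

It converges in $C^1$, and all supports lie in a fixed ball $\mathcal B$.

Thus $\rho v$ is a superposition of the fields of Step 3, with total mass $\lesssim r_k^6$ at scale $r_k$. The objects in (6.13) are measurable in $z$, and $\sum r_k^6r_k^{-5}<\infty$. By Minkowski's inequality, (6.13) holds for $j=\rho v$ with size $\lesssim1$.

**Step 5: conclusion.** Set

$$U^k=\iint_{s<0<t,\ \ 2^{-k-1}<t-s\le2^{-k}}\frac{\mathsf K_{s,t}}{t-s}\,d\check W_s\,dW_t .$$

By (6.9), $\|U^k\|_{5/2}\lesssim1$. This variable vanishes unless $X_0\in\mathcal B$. It is a forward integral over $t>0$, so it is centered given the past.

For each $t$, the inner integral $H_t$ is centered given $(X_s)_{s\ge0}$. Moreover, $U^k$ is the $\mathbb L^2$-limit of $\int H_t\cdot(W_{t+h}-W_t)h^{-1}dt$ as $h\downarrow0$. Hence $U^k$ is also centered given the future, and $U^k\in\mathcal D_{2^{-k}}$. The stochastic Fubini theorem turns (6.13) into (3.2).

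Finally, condition (3.2) on $X_T$. By (2.1), we get $\mathbb E[B_T^-\mid X_T]=-\mathbb E[B_0^+\mid X_T]$. The right side tends to zero in $\mathbb L^2$ by mixing, while the norm of the left side does not depend on $T$. So $\mathbb E[B^-\mid X_0]=0$. □

### 6.5. Proof of Proposition 3.5

Call $\mathsf a$ a *past factor* if it is a bounded functional of $X_{[-\tau,0]}$ which vanishes unless $X_0\in\mathcal B$ and satisfies $\mathbb E[\mathsf a\mid X_0]=0$. Define *future factors* $\mathsf b$ in the same way on $[0,\tau]$.

Finite sums $\sum_i\mathsf a^i\mathsf b^i$ are dense in $\mathcal D_\tau$. Indeed, approximate $U$ by sums of products of bounded functionals of the past and of the future, and apply the bounded projection

$$\mathrm{Id}-\mathbb E[\,\cdot\mid\text{past}]-\mathbb E[\,\cdot\mid\text{future}]+\mathbb E[\,\cdot\mid X_0].$$

It fixes $U$ and, by the Markov property, centers each factor. We may therefore assume $U=\sum_i\mathsf a^i\mathsf b^i$.

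Let $A=\int_IU_tdt$. For each $t$, the variables $(U_{t+2k\tau})_k$ are martingale differences. Burkholder's inequality gives $\|A\|_{5/2}\lesssim\sqrt{T\tau}\,\|U\|_{5/2}$. By (6.1), it is enough to bound $N_T(A)$ for large $T$.

Take $L=T/100$ and split $I$ along the grid $L\mathbb Z$. By time reversal, we may assume $I\subset I_1\subset[0,T/2]$. Take $T_i=T_1+10(i-1)L$ and $w=\mathbf 1_{I\times I_2\times I_3\times I_4}$. Define

$$\hat\mu(x)=\frac1L\int_{I_3}\delta_\varepsilon(x,X_t)dt,\qquad D_\varepsilon=\int_IU_t\,(\hat\mu(X_t)-1)\,dt,$$

$$V(t,t')=\sum_i\mathsf a_t^i\mathsf b_{t'}^i,\qquad y(t,t')=V(t,t')\,\delta_\varepsilon(X_t,X_{t'}),$$

$$Y_\varepsilon=L^{-3}\int w(\pi\mathbf t)\,y(t_1,t_3)\,e(t_2,t_4)\,d\mathbf t .$$

We have

$$\Xi\,(A+D_\varepsilon)=L^{-3}\int w(\mathbf t)\,U_{t_1}\delta_\varepsilon(X_{t_1},X_{t_3})\,e(t_2,t_4)\,d\mathbf t .$$

The switch leaves $\mathsf a^i$ at time $t_1$ and moves $\mathsf b^i$ to time $t_3'$. By Lemma 6.1, $\mathbb E[\mathbf 1_{\Omega_T}\Gamma(\Xi(A+D_\varepsilon)-Y_\varepsilon)]\to0$ as $\varepsilon\to0$, for all $\Gamma\in\mathcal A$. Consequently, for any $Z\in\mathbb L^2$,

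$$N_T(A-Z)\le\limsup_{\varepsilon\to0}N_T\big((1-\Xi)A-\Xi D_\varepsilon+Y_\varepsilon-Z\big).\tag{6.14}$$

We take $Z=0$ and bound the three terms through (6.4).

• *Study of $(1-\Xi)A$.* Independence gives

$$\tilde{\mathbb E}[(1-\Xi)^2A^2]\lesssim L^{-1}|I|\,\tau\|U\|_2^2 .$$

• *Study of $\Xi D_\varepsilon$.* Under $\tilde{\mathbb E}$, the factor $\Xi$ is independent of $D_\varepsilon$ and bounded in $\mathbb L^2$. On $\mathcal B'\times\mathcal B'$ we have $\int|C_h^1(x,x')-\rho(x)\rho(x')|dh\lesssim|x-x'|^{-1}$, and mollification preserves this bound. Hence

$$|\operatorname{Cov}(\hat\mu(x),\hat\mu(x'))|\lesssim L^{-1}|x-x'|^{-1}.$$

Since $U$ is centered given the past, pairs of times more than $\tau$ apart do not contribute to $\tilde{\mathbb E}D_\varepsilon^2$. Using $2|U_tU_{t'}|\le U_t^2+U_{t'}^2$, we get

$$\tilde{\mathbb E}D_\varepsilon^2\lesssim\frac{|I|}L\,\mathbb E[U^2\Lambda_1],\qquad\Lambda_1=\mathbf 1_{\mathcal B}(X_0)\int_{-\tau}^\tau\frac{\mathbf 1_{\mathcal B}(X_h)}{|X_h-X_0|}dh .$$

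For $x,z\in\mathcal B$, we have $\mathbb E_x\int_0^\tau\mathbf 1_{\mathcal B}(X_h)|X_h-z|^{-1}dh\lesssim\sqrt\tau$, in both directions of time. Kac's moment formula gives $\|\Lambda_1\|_5\lesssim\sqrt\tau$. By Hölder's inequality, $\mathbb E[U^2\Lambda_1]\lesssim\sqrt\tau\|U\|_{5/2}^2$.

• *Study of $Y_\varepsilon$.* We regard $y$ as a stationary field built on two independent copies $X,X'$. Its covariance at lag $(h,h')$ vanishes if $|h|>\tau$, by the centering of the $\mathsf a^i$. It also vanishes if $|h'|>\tau$, by the centering of the $\mathsf b^i$. With (6.7), this gives

$$\tilde{\mathbb E}Y_\varepsilon^2\lesssim\frac{|I|}L\iint_{[-\tau,\tau]^2}|\tilde{\mathbb E}[y(0,0)y(h,h')]|\,dh\,dh'\le\frac{|I|}L\,\tilde{\mathbb E}[V(0,0)^2\delta_\varepsilon(X_0,X'_0)\Lambda_2],$$

where $\Lambda_2=\iint_{[-\tau,\tau]^2}\delta_\varepsilon(X_h,X'_{h'})\,dh\,dh'$.

We use the classical moment computation for intersection local times [20]. Let $g_\tau=\int_0^\tau\gamma_hdh$, so that $\|g_\tau\|_2\lesssim\tau^{1-d/4}$. Given a starting point $z_0\in\mathcal B'$, the fifth moment measure of the occupation measure on $[0,\tau]$, or on $[-\tau,0]$, has density on $(\mathcal B')^5$ at most

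$$C\sum_{\sigma\in\mathfrak S_5}\prod_{i=1}^5g_\tau(z_{\sigma(i)}-z_{\sigma(i-1)}),\qquad\sigma(0)=0 .$$

This function has $\mathbb L^2$-norm $\lesssim\|g_\tau\|_2^5$. By Young's inequality, the conditional $\mathbb L^5$-norm of $\Lambda_2$ given $X_0,X_0'\in\mathcal B'$ is $\lesssim\|g_\tau\|_2^2\lesssim\sqrt\tau$.

Moreover, as $\varepsilon\to0$,

$$\tilde{\mathbb E}[|V(0,0)|^{5/2}\delta_\varepsilon(X_0,X'_0)]\to\mathbb E|U|^{5/2}.$$

Indeed, the corresponding convergence holds for monomials in $(\mathsf a^i,\mathsf b^i)_i$, by the Markov property and continuity of translations. It extends to continuous functions by Weierstrass's theorem. We then apply Hölder's inequality under the measure $\delta_\varepsilon(X_0,X_0')\,d\tilde{\mathbb P}$.

Together, the three bounds give

$$N_T(A)^2\lesssim\frac{|I|}L\sqrt\tau\,\|U\|_{5/2}^2 .\tag{6.15}$$

Since $|I|\le L$, the proposition follows. □

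### 6.6. Proof of Proposition 3.6

We need three lemmas. The first removes the boundary terms.

**Lemma 6.2.** *If* $B\in\mathbb L^2$ *is a functional of* $X_{[0,2]}$ *with* $\mathbb E[B\mid X_0]=0$, *then* $N_T(B_0)\to0$.

*Proof.* The shift is strongly continuous. Hence $B$ can be approximated in $\mathbb L^2$ by $h^{-1}\int_0^h\mathsf b_tdt$, where $h\le2$ and $\mathsf b$ is a future factor, with $\tau=2$, for some ball $\mathcal B$.

Repeat the proof of (6.15) with $I=[0,h]$ and $\mathsf a=\mathbf 1_{\mathcal B}(X_0)$. The centering of $\mathsf a$ served only to discard lags larger than $\tau$, and there are none here. We obtain $N_T(\int_0^h\mathsf b_tdt)^2\lesssim1/L$. □

The second lemma replaces a single factor by a time average.

**Lemma 6.3.** *Let* $\mathsf b$ *be a past or future factor with* $\tau\le1$, *and let* $\alpha>0$. *There is* $f\in C_c^\infty$ *such that*

$$\limsup_{T\to\infty}\Big\|\mathbb E\Big[\frac1{\sqrt T}\int_1^{T-1}\mathsf b_tdt\,\Big|\,\mathcal M_T\Big]-G_T(f)\Big\|_2\le\alpha .$$

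*Proof.* By time reversal and (2.1), we may assume that $\mathsf b$ is a future factor. The martingale representation theorem and Fubini's theorem give

$$\int_1^{T-1}\mathsf b_tdt=\int_0^TH_t\cdot dW_t+O(1)\quad\text{in }\mathbb L^2,$$

where $H\in\mathbb L^2$ is a functional of $X_{[-1,0]}$. By Itô's isometry, we may replace $H$ by an $\mathbb L^2$-approximation. Write $H=u(X_0)+\mathsf a$, where $u(X_0)=\mathbb E[H\mid X_0]$.

We may assume that the coordinates of $\mathsf a$ are past factors. For small $h$, the integral $\int_0^T\mathsf a_t\cdot dW_t$ differs from $\int_1^{T-1}\mathsf a_t\cdot(W_{t+h}-W_t)h^{-1}dt$ by $o_h(1)\sqrt T+O(1)$ in $\mathbb L^2$. The last integrand belongs to $\mathcal D_1$. By Proposition 3.5, the conditional expectation of its integral is bounded.

Next, gradients of $C_c^\infty$ functions and localized rotations together span a dense subspace of $\mathbb L^2(\rho)^d$. Indeed, a field orthogonal to all $\rho^{-1}\mathsf J\nabla\chi$ is curl-free, so it equals $\nabla g$ with $g\in H^1_{\rm loc}$. Truncating $g$, multiplying by a cutoff and mollifying show that $\nabla g$ is in the closure of $\nabla C_c^\infty$.

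We may thus take $u=\nabla g+v'$, with $g\in C_c^\infty$ and $v'$ zero or a localized rotation. The contribution of $v'$ is bounded by (3.3). Finally, $\int_0^T\nabla g(X_t)\cdot dW_t=-\int_0^T\mathcal Lg(X_t)dt+O(1)$, so $f=-\mathcal Lg$ has the required property. □

The third lemma shows that $\mathcal M_T$ forgets the position and the order of long blocks. For $I\subset[0,1]$, write $G_T^I(f)=T^{-1/2}\int_{TI}f_c(X_t)dt$.

**Lemma 6.4.** *If* $I,I'\subset[0,1]$ *are disjoint intervals with rational endpoints, then*

$$N_T\Big(G_T^I(f)G_T^{I'}(f')-|I||I'|\big[G_T(f)G_T(f')-\Sigma(f,f')\big]\Big)\to0 .$$

*Proof.* Divide $[0,1]$ into $M$ equal blocks, so that $I$ and $I'$ are unions of blocks. Let $G_i,G_i'$ be the variables associated with $f,f'$ and block $i$. We first prove that, for $i\ne j$ and a transposition $\sigma=(k\ \ k+1)$,

$$N_T(\Delta)\to0,\qquad\text{where }\Delta=G_iG'_j-G_{\sigma(i)}G'_{\sigma(j)} .\tag{6.16}$$

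Take $L=\beta T$ with $\beta$ small, $w=\mathbf 1_{\prod I_i}$, and

$$T_1=\tfrac{(k-1)T}M+5L,\quad T_2=\tfrac{kT}M-5L,\quad T_3=\tfrac{kT}M+5L,\quad T_4=\tfrac{(k+1)T}M-5L .$$

Remove a time $10L$ from both ends of every block. The switch of Lemma 6.1 translates the shortened blocks $k$ and $k+1$ by $T/M+O(L)$ and $-T/M+O(L)$. It does not move the others. By the Hölder bound of Proposition 2.2, the shortening and the $O(L)$ shifts change the products by quantities whose supremum over $\mathbf t$ has $\mathbb L^4$-norm $\lesssim\beta^{1/4}$.

Apply Lemma 6.1 to $\mathbf 1_{\Omega_T}\Gamma$ times the shortened product, and average over $\mathbf t$. By (6.4) and (6.8), both $\mathbf 1_{\Omega_T}(\Xi_w-1)$ and $\mathbf 1_{\Omega_T}(\Xi_{w\circ\pi}-1)$ are $O(L^{-1/2})$ in $\mathbb L^2$. Hölder's inequality gives

$$|\mathbb E[\mathbf 1_{\Omega_T}\Gamma\Delta]|\lesssim\|\Gamma\|_4(\beta^{1/4}+L^{-1/2}),\qquad\Gamma\in\mathcal A .$$

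By density, we may take $\Gamma=\mathbb E[\Delta\mid\mathcal M_T]$, which is bounded in $\mathbb L^4$. Letting $T\to\infty$ and then $\beta\to0$ proves (6.16).

Adjacent transpositions generate all permutations. Up to $o(1)$ for $N_T$, each $G_iG_j'$ with $i\ne j$ therefore equals the average of all these products. Hence $G_T^I(f)G_T^{I'}(f')$ can be replaced by

$$|I||I'|\frac M{M-1}\Big(G_T(f)G_T(f')-\sum_{i=1}^MG_iG_i'\Big).$$

By Proposition 2.2, $\lim_T\|\sum_iG_iG_i'-\Sigma(f,f')\|_2\lesssim M^{-1/2}$. It remains to let $M\to\infty$. □

We now prove the proposition. Say that a family $(Z_T)$ is *quadratic* if

$$\inf_{m,Q}\limsup_TN_T(Z_T-Q(\mathbf G_T^m))=0,$$

where $Q$ ranges over centered quadratic forms. Quadratic families form a linear space, closed for the seminorm $\limsup_TN_T$. By (6.1), it is enough to show that $(S_T)$ is quadratic.

In (3.2), the boundary terms are negligible by Lemma 6.2 and its time reversal. By Proposition 3.5, we may truncate the series and approximate each $U^k$ by a finite sum of products of factors. It thus suffices to treat $A=\int_I\mathsf a_t\mathsf b_tdt$, where $I=I_1\cap[1,T-1]$, in the setting of Section 6.5. We start from (6.14), with $U=\mathsf a\mathsf b$.

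• *Removal of the second intersection.* By (6.7), replacing $e(t_2,t_4)$ by 1 in $Y_\varepsilon$ causes a mean square error $O(1/L)$ under $\tilde{\mathbb E}$, uniformly in $\varepsilon$. The result is

$$D'_\varepsilon=\frac1L\iint\bar w(t,t')\,\mathsf a_t\mathsf b_{t'}\,\delta_\varepsilon(X_t,X_{t'})\,dt\,dt',\qquad\bar w(t,t')=\mathbf 1_I(t)\Big(1-\frac{|t'-t-20L|}L\Big)_+ .$$

• *Choice of a fixed $\varepsilon$.* The computation (6.6), with $\zeta_\varepsilon-\zeta_{\varepsilon'}$ in place of $\zeta_\varepsilon$, and the bounds (6.5) give

$$\tilde{\mathbb E}(D_\varepsilon-D_{\varepsilon'})^2+\tilde{\mathbb E}(D'_\varepsilon-D'_{\varepsilon'})^2\lesssim\sum_{\mathsf c\in\{U,\mathsf a\}}\int_{-\tau}^\tau\|(\zeta_\varepsilon-\zeta_{\varepsilon'})^{\otimes2}\star C_h^{\mathsf c}\|_2\,dh .$$

The right side does not depend on $T$. It tends to zero as $\varepsilon,\varepsilon'\to0$, by dominated convergence. At an arbitrarily small cost, we can therefore replace $D_\varepsilon,D'_\varepsilon$ by $D_{\varepsilon_0},D'_{\varepsilon_0}$ for a fixed $\varepsilon_0$.

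The Fourier series of $\zeta_{\varepsilon_0}$ on a large cube gives

$$\delta_{\varepsilon_0}(x,y)=\sum_k\nu_k\varphi_k(x)\varphi'_k(y),\qquad\sum_k|\nu_k|<\infty,\quad|\varphi_k|,|\varphi'_k|\le1 .$$

• *The terms $(1-\Xi)A$ and $\Xi D_{\varepsilon_0}$ are negligible.* We have

$$D_{\varepsilon_0}=\sum_k\nu_k\int_IU_t\varphi_k(X_t)dt\cdot\frac1L\int_{I_3}(\varphi'_k)_c(X_t)dt .$$

Condition as in (6.3) on the interval $\tilde I_1$. By Proposition 3.5, $A$ and the integrals $\int_IU_t\varphi_k(X_t)dt$ are replaced by variables bounded in $\mathbb L^2$, uniformly in $k$. The factors multiplying them depend on the other windows and have mean square $O(1/L)$ under $\tilde{\mathbb E}$. By (6.4), both terms are $O(L^{-1/2})$ for $N_T$, uniformly in $\varepsilon$.

• *The term $D'_{\varepsilon_0}$ is quadratic.* Insert the same series. By the centering of $\mathsf a$ and $\mathsf b$, the $k$-th term has mean square $\lesssim\nu_k^2\|\bar w\|_\infty^2$ under $\tilde{\mathbb E}$. We may therefore truncate the series, and approximate $\bar w$ uniformly by step functions on a rational grid scaled by $T$.

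This leaves finitely many products

$$\frac1{\sqrt T}\int_J\mathsf a'_tdt\cdot\frac1{\sqrt T}\int_{J'}\mathsf b'_tdt,$$

where $\mathsf a'$ is a past factor, $\mathsf b'$ is a future factor, $J\subset\tilde I_1$ and $J'\subset\tilde I_3$. Changing the endpoints of $J,J'$ by $O(1)$ has a negligible effect.

Condition as in (6.3) on both intervals. By Lemma 6.3 and (6.4), each product can be replaced, at an arbitrarily small cost, by $G_T^{J/T}(f)G_T^{J'/T}(f')$. By Lemma 6.4, this can be replaced by a multiple of $G_T(f)G_T(f')-\Sigma(f,f')$. Since $\|G_T(f)\|_4\lesssim\|f\|_\infty$, we may finally take $f,f'$ in the span of the $f_i$. □

### 6.7. Proof of Theorem 3.1

The uniform bound is (3.3). Let $s_{\theta,m}$ be the score of $\mathbb Q_\theta^m$. It is a centered quadratic form, and its squared norm in $\mathbb L^2(\mathbb Q_\theta^m)$ is $\mathcal I^{(m)}(\theta)$.

For any centered quadratic form $Q$ in $m$ variables, (2.2) gives $\mathbb E[\xi_TQ(\mathbf G_T^m)]\to\int s_{\theta,m}Q\,d\mathbb Q_\theta^m$. Hence

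$$\|\xi_T-Q(\mathbf G_T^m)\|_2^2=\mathcal I_T(\theta)-\mathcal I^{(m)}(\theta)+\int(s_{\theta,m}-Q)^2d\mathbb Q_\theta^m+o(1).$$

Taking $Q=s_{\theta,m}$ gives $\liminf_T\mathcal I_T\ge\mathcal I^{(m)}$ for all $m$. Taking $Q$ from Proposition 3.6 gives $\limsup_T\mathcal I_T\le\mathcal I_\infty+\alpha^2$. This proves the theorem. It also shows that

$$\lim_{T\to\infty}\|\xi_T-s_{\theta,m}(\mathbf G_T^m)\|_2^2=\mathcal I_\infty(\theta)-\mathcal I^{(m)}(\theta).\tag{6.17}$$

□

### 6.8. Proof of Theorem 3.2

Fix a bounded interval of parameters, and omit the index $m$ from the matrices. By Theorem 3.1, the Hilbert–Schmidt norm of $\boldsymbol\Sigma_\theta^{-1/2}(\partial_\theta\boldsymbol\Sigma_\theta)\boldsymbol\Sigma_\theta^{-1/2}$ is at most $C$, for all $m$. Gronwall's lemma gives $\boldsymbol\Sigma_{\theta'}\le e^{C|\theta'-\theta|}\boldsymbol\Sigma_\theta$. It follows that

$$\mathbf A=\boldsymbol\Sigma_\theta^{-1/2}\boldsymbol\Sigma_{\theta'}\boldsymbol\Sigma_\theta^{-1/2}-\mathrm{Id}\quad\text{satisfies}\quad\|\mathbf A\|_{HS}\le C|\theta'-\theta|e^{C|\theta'-\theta|}.$$

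So there is $h_0>0$, independent of $m$, such that for $|\theta'-\theta|\le h_0$,

$$\int\Big(\frac{d\mathbb Q^m_{\theta'}}{d\mathbb Q^m_\theta}\Big)^2d\mathbb Q_\theta^m=\det(\mathrm{Id}-\mathbf A^2)^{-1/2}\le4 .\tag{6.18}$$

These densities form a martingale in $m$ which is bounded in $\mathbb L^2$. Hence $\mathbb Q_{\theta'}\ll\mathbb Q_\theta$, and the martingale converges to the density. By symmetry and iteration, all the $\mathbb Q_\theta$ are equivalent.

Suppose first that $|\theta_1-\theta_0|\le h_0$. Put $z_\theta=d\mathbb Q_{\theta_1}^m/d\mathbb Q_\theta^m$, so that $z_{\theta_1}=1$ and $\partial_\theta z_\theta=-s_{\theta,m}z_\theta$. Let $\kappa\in C_c(\mathbb R^m)$ with $0\le\kappa\le1$. For any $\mathcal M_T$-measurable $\Gamma$ with $|\Gamma|\le1$,

$$\partial_\theta\mathbb E_\theta[\Gamma\,(\kappa z_\theta)(\mathbf G_T^m)]=\mathbb E_\theta\big[\Gamma\,(\kappa z_\theta)(\mathbf G_T^m)\,(\xi_T-s_{\theta,m}(\mathbf G_T^m))\big].$$

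Integrate from $\theta_0$ to $\theta_1$, apply the Cauchy–Schwarz inequality, and take the supremum over $\Gamma$. By (6.17), (6.18) and dominated convergence,

$$\limsup_T\mathbb E_{\theta_0}\Big[\kappa(\mathbf G_T^m)\Big|\frac{d\mathbb P^T_{\theta_1}}{d\mathbb P^T_{\theta_0}}-z_{\theta_0}(\mathbf G_T^m)\Big|\Big]\le2\Big|\int_{\theta_0}^{\theta_1}\sqrt{\mathcal I_\infty(\theta)-\mathcal I^{(m)}(\theta)}\,d\theta\Big| .$$

The right side does not depend on $\kappa$ and tends to zero as $m\to\infty$. Since $\mathbf G_T^m$ is tight, (3.1) follows.

The likelihood ratio therefore converges in law to $d\mathbb Q_{\theta_1}/d\mathbb Q_{\theta_0}$, which is positive with mean 1. Le Cam's first lemma [21, Lemma 6.4] gives mutual contiguity.

For general $\theta_0,\theta_1$, insert finitely many intermediate values at distance at most $h_0$. Likelihood ratios multiply, and contiguity transfers each approximation to $\mathbb P_{\theta_0}$. This proves (3.1) and contiguity for all pairs.

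Applied to finitely many values of $\theta_1$ at once, (3.1) gives the joint convergence of the likelihood ratios, which is the weak convergence of experiments. Finally, the total variation distance is the expectation of the bounded continuous function $z\mapsto(1-z)_+$ of the likelihood ratio, so it converges too. □

### 6.9. Proof of Corollary 3.3

Finite products of contiguous laws are contiguous, which excludes consistent tests.

For $E\in\mathcal M_T^{\otimes n}$, the Cauchy–Schwarz inequality gives $|\partial_\theta\mathbb P_\theta^{\otimes n}(E)|\le\frac12\sqrt{n\mathcal I_T(\theta)}$. By Theorem 3.1, we can choose $h=c_0n^{-1/2}\le\theta_\star$ such that the laws at $0$ and $h$ are within $1/2$ in total variation, for all $T$. Since $\|F_h-F_0\|_\rho=h\|v\|_\rho$, the two-point argument bounds the maximal risk from below by $h^2\|v\|_\rho^2/16$.

With the paths, use

$$\hat\theta=\frac1{nT\|v\|_\rho^2}\sum_{i=1}^n\int_0^Tv(X_t^{(i)})\cdot\big(dX_t^{(i)}+F_0(X_t^{(i)})dt\big).$$

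Each integral has the form $\theta\int_0^T|v|^2(X_t)dt+S_T$. So $\hat\theta$ is unbiased and, by Proposition 2.2, has variance $\lesssim1/(nT)$. The estimator $(b_{\hat\theta},\phi)$ has the stated risk. □

### 6.10. Proofs of Propositions 4.1 and 4.2

For $d\ge4$, Brownian motion almost surely has no double points [14]. By Girsanov's theorem, the same holds for $X$. The support of its occupation measure is then a simple arc starting at $X_0$. The point $X_t$ is the unique point of this arc such that the subarc joining it to $X_0$ has mass $t$. The map from an injective path to its starting point and occupation measure is thus a Borel injection. Its inverse is Borel by the Lusin–Souslin theorem. This proves Proposition 4.1.

For Proposition 4.2, identify $\mathbb R^2$ with $\mathbb C$. The stationary equation is $dX_t=-(1-\mathrm i\theta)X_tdt+dW_t$, with invariant law $\mathcal N(0,\mathrm{Id}/2)$. Since $z^k$ is harmonic, Itô's formula gives, for $k\ge1$,

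$$(1-\mathrm i\theta)\int_0^TX_t^kdt=\int_0^TX_t^{k-1}dW_t+O_{\mathbb P}(1).$$

We have $\mathbb E[X_0^{k-1}\bar X_0^{l-1}]=(k-1)!\,\mathbf 1_{k=l}$. By the martingale central limit theorem, the moment statistics

$$E_k=\frac1{2T(k-1)!}\Big|\int_0^TX_t^kdt\Big|^2,\qquad k=1,\dots,m,$$

converge to independent exponential variables with mean $(1+\theta^2)^{-1}$. If $|\theta_0|\ne|\theta_1|$, a test based on $m^{-1}\sum_kE_k$ has asymptotic error probabilities $O(1/m)$. Since $m$ is arbitrary, the total variation distance tends to 1. □
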